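# Online estimation and control with log-pathlength regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pathlength regret bound charges an online algorithm for every change in its input, including changes it could have anticipated. In linear-quadratic control, the optimal bound of this type is $\gamma_\star^2$ times the average of the spectrum of the disturbance increments. We show that this average can be replaced by a smaller quantity, the *log-pathlength*, which averages a logarithm of the spectrum. The constant increases by an arbitrarily small amount, and there is no additive term. A single controller therefore keeps essentially the optimal pathlength guarantee and has bounded regret on sinusoids of unknown frequency, where every linear controller has linear regret. We prove that, up to constants, no bound that is monotone in the spectrum can do better. We also characterize the optimal filtering regret in terms of the pathlength of both disturbances, a problem left open by Goel and Hassibi.

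## 1 Introduction

An online algorithm in a changing environment is often compared with a benchmark that knows the future. The gap is then bounded by some measure of how much the environment changes, most commonly its pathlength [19]. Goel and Hassibi [1] brought this idea to linear dynamical systems, where each decision has lasting effects through the state. They studied controllers whose regret against the clairvoyant optimum is at most $\gamma_\star^2\sum_t|w_t-w_{t-1}|^2$, where $w$ is the disturbance and $\gamma_\star$ is the smallest possible constant.

Pathlength does not distinguish predictable change from unpredictable change. A sinusoid that lasts $N$ rounds has pathlength of order $N$, although a few samples determine it. One can redesign the controller around a known frequency, but each frequency then needs its own controller. Can one controller keep the optimal pathlength guarantee and also exploit whatever spectral structure the disturbance happens to have?

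### 1.1 Contributions of this paper

We answer this question positively. For $\mu>0$ we define a quantity $\mathrm{logpath}_\mu(w)\le\mathrm{pathlength}(w)$. In Section 3 we construct a controller which, for $\mu\le1$, satisfies
$$\mathrm{Regret}(w)\le(\gamma_\star^2+O(\mu))\,\mathrm{logpath}_\mu(w)$$
on every disturbance. An analogous bound holds for larger $\mu$. The controller needs no knowledge of the horizon or of the size or spectrum of $w$.

We prove two lower bounds that hold for all controllers, including nonlinear ones. The first shows that the excess $O(\mu)$ has the right order in every nontrivial system. The second shows that log-pathlength is the best possible spectral measure. In particular, for scalar disturbances, one controller has regret within a constant factor of that of every linear controller of a given worst-case level, on each individual disturbance.

In Section 4 we give a necessary and sufficient condition for filtering regret to be bounded by the pathlength of both the driving and the measurement disturbance. Section 5 works out examples.

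Our controller is nonlinear, which is unavoidable. It assumes known dynamics, and it solves a regression problem whose size grows with time.

### 1.2 Related work

Regret bounds in terms of energy were obtained for control in [3] and for filtering in [5]. Later work treats general weights [4], measurement feedback [2] and preview [6]. Each of these designs a linear controller or filter for one weight fixed in advance.

Policy-regret algorithms [7, 8] approach the best policy in a class, up to an additive term that grows with the horizon and depends on a bound on the disturbance. Additive terms also appear in universal linear prediction [9] and in least-squares prediction of marginally stable systems [10, 11]. Our bounds are multiplicative instead. Adaptive output regulation, for example [12], gives asymptotic guarantees for disturbances with finitely many harmonics. Worst-case gains for least squares with general regressors depend on the data [13].

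Several of our tools are borrowed. The reduction of control to prediction is known [3, 7]. The telescoping in Step 1 of our main proof is the usual analysis of online ridge regression [14]. Step 2 exploits the shift structure of the regressors, as do fast least-squares algorithms [15] and the adaptive filtering arguments of [16]. Our comparison filter is built from Szegő's extremal function [18]. The orthogonal splitting in Section 4 follows [1].

## 2 Preliminaries

### 2.1 Signals, energy and log-pathlength

A *signal* is a real vector sequence $(f_t)_{t\in\mathbb Z}$ that is square summable and vanishes for all sufficiently negative $t$. All disturbances are signals. We write $\lambda$ for the one-step delay and identify $f$ with the function $\sum_tf_t\lambda^t$ on the unit circle. The symbol $\int$ denotes the average over the circle, and $|\cdot|$ is the Euclidean norm. With $\nabla=1-\lambda$,
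$$\mathrm{energy}(w)=\|w\|^2=\int|w|^2,\qquad \mathrm{pathlength}(w)=\|\nabla w\|^2 .$$

For $\mu>0$ and $f\ne0$, let $M_\mu(f)$ be the unique $V>0$ such that
$$\int\log\Big(1+\frac{\mu|f|^2}{V}\Big)=\log(1+\mu),\tag{1}$$
and put $M_\mu(0)=0$. The *log-pathlength* of $w$ is
$$\mathrm{logpath}_\mu(w)=M_\mu(\nabla w).$$
The quantity $M_\mu$ is homogeneous of degree two and monotone in $|f|$.

An *internal model of order $k$* is a real polynomial $a(\lambda)=\prod_{i=1}^k(1-\zeta_i\lambda)$ with all $|\zeta_i|\le1$. Such polynomials annihilate constants, ramps, sinusoids and periodic sequences.

**Lemma 1.** *Let $\ell=\log(1+\mu)$.*

*(a) For every real polynomial $\beta$ with $\beta(0)=0$ and $\|\beta\|^2<\mu$,*
$$M_\mu(f)\le\frac{\|(1-\beta)f\|^2}{1-\|\beta\|^2/\mu}.$$
*In particular, $\mathrm{logpath}_\mu(w)\le\mathrm{pathlength}(w)$.*

*(b) For $0<s\le1$, $\;M_\mu(f)\le\mu(s\ell)^{-1/s}\big(\int|f|^{2s}\big)^{1/s}$.*

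*(c) For every internal model $a$ of order $k\ge1$, $\;M_\mu(f)\le(2\mu/\ell)(4k/\ell)^{2k}\|af\|^2$.*

All lemmas are proved in the Appendix.

### 2.2 Control setting

The system is
$$x_{t+1}=Ax_t+B_uu_t+B_ww_t,\qquad x_t\in\mathbb R^n,$$
with stage cost $x_t^*Qx_t+u_t^*Ru_t$, where $Q\succeq0$ and $R\succ0$. We assume that $(A,B_u)$ is stabilizable and $(A,Q^{1/2})$ is detectable.

A causal controller chooses $u_t$ as an arbitrary function of $(w_s)_{s\le t}$, and a strictly causal one as a function of $(w_s)_{s<t}$. The system and the controller are at rest until the disturbance begins. $\mathrm{Regret}(w)$ is the controller's total cost minus the least cost of any finite-energy trajectory driven by $w$.

**Problem 1 (Log-pathlength control at level $\Lambda$).** *Find a controller with $\mathrm{Regret}(w)\le\Lambda\cdot\mathrm{logpath}_\mu(w)$ for all $w$.*

Let $P$ be the stabilizing solution of the LQR Riccati equation, and define
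$$\Sigma=R+B_u^*PB_u,\quad K=\Sigma^{-1}B_u^*PA,\quad F=(A-B_uK)^*,\quad G=(I-F)^{-1}PB_w,\quad H=\Sigma^{-1/2}B_u^*F.$$
Every causal controller can be written as
$$u_t=-Kx_t-\Sigma^{-1}B_u^*Gw_t-\Sigma^{-1/2}\hat q_t,\tag{2}$$
where $\hat q$ is a causal function of $w$. In the strictly causal case, replace $w_t,\hat q_t$ in (2) by $w_{t-1},\hat q_{t-1}$ and set $H=\Sigma^{-1/2}B_u^*$. Everything below applies to both cases. Define
$$T(\lambda)=H(\lambda I-F)^{-1}G,\qquad\text{so that}\qquad (Tf)_t=\sum_{j\ge1}HF^{j-1}Gf_{t+j}.$$

**Lemma 2.** $\mathrm{Regret}(w)=\|T\nabla w-\hat q\|^2$.

The *Hankel operator* $\mathcal H$ of $T$ maps a signal $f$ supported on $t>0$ to the restriction of $Tf$ to $t\le0$.

**Theorem 1 (Nehari; see [17] for the rational matrix case).** *Let $F$ be stable, and let $Z=F^*ZF+H^*H$ and $\Pi=F\Pi F^*+GG^*$. Then $\|\mathcal H\|=\|Z^{1/2}\Pi^{1/2}\|$, and there is a stable filter $K_\star$ with $\|T-K_\star\|_\infty=\|\mathcal H\|$.*

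Put $\gamma_\star=\|\mathcal H\|$. The choice $\hat q=K_\star\nabla w$ gives regret at most $\gamma_\star^2\,\mathrm{pathlength}(w)$, and (9) below shows that no controller has a smaller constant. Thus $\gamma_\star$ is the optimal level of the control problem in [1]. We assume $\gamma_\star>0$, since otherwise zero regret is attainable.

### 2.3 Filtering setting

Here $x_{t+1}=Ax_t+Bw_t$ and $y_t=Cx_t+v_t$, with $(A,B)$ stabilizable and $(A,C)$ detectable. A filter outputs an estimate $\hat s_t$ of $s_t=Lx_t$ as a causal function of $y$. With $\hat s^0$ the optimal smoother and $d=(w,v)$,
$$\mathrm{Regret}(d)=\|\hat s-s\|^2-\|\hat s^0-s\|^2 .$$

**Problem 2 (Joint pathlength filtering at level $\gamma$).** *Given an internal model $a$, decide whether some filter satisfies $\mathrm{Regret}(d)\le\gamma^2(\|aw\|^2+\|av\|^2)$ for all $d$, and construct one.*

The case $a=1$ is solved in [5]. The case $a=\nabla$ is the problem left open in [1].

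We recall standard facts about the Kalman filter with unit noise covariances [20]. Let $P_e$ be the stabilizing solution of its Riccati equation, and put $\Sigma_e=I+CP_eC^*$ and $K_e=AP_eC^*\Sigma_e^{-1}$. The state prediction and the normalized innovation are
$$\hat x_{t+1}=A\hat x_t+K_e\Sigma_e^{1/2}z_t,\qquad z_t=\Sigma_e^{-1/2}(y_t-C\hat x_t).$$
The sequences $y$ and $z$ determine each other causally. With $\tilde x=x-\hat x$, we have $z=Wd$ and $L\tilde x=Jd$ for stable filters $W$ and $J$, and $WW^*=I$ on the circle. The smoother is $\hat s^0=L\hat x+JW^*z$, and $JW^*=LP_eG+T$. In this setting $T=H(\lambda I-F)^{-1}G$ is formed from
$$F=(A-K_eC)^*,\qquad G=C^*\Sigma_e^{-1/2},\qquad H=LP_eF.$$
Every filter can therefore be written as $\hat s=L\hat x+LP_eGz+\hat q$, where $\hat q$ is a causal function of $z$.

### 2.4 Notation

We write $\|f\|_{\le t}^2=\sum_{s\le t}|f_s|^2$. A *stable filter* is a real rational matrix function with no poles in $|\lambda|\le1$, and $\|\cdot\|_\infty$ is its largest operator norm on the circle. The Hardy space $H^2$ consists of the scalar square-summable power series in $\lambda$. The constants $C_0,C_1,\dots$ depend only on the system.

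## 3 Control with log-pathlength regret

Let $\chi$ be $\det(\lambda I-F)$, scaled so that $\min_{|\lambda|=1}|\chi|=1$. Then $D=\chi(\lambda I-F)^{-1}G$ is a matrix polynomial. For $f=\nabla w$ and real $\phi\in H^2$, put
$$\mathcal L_t(\phi)=\|(1-\chi\phi)f\|^2_{\le t}.$$
The controller fits $\phi$ by ridge regression, with a penalty that is tuned to the size of the residual.

**Theorem 2.** *Fix $\mu>0$, and let $\nu$ be given by Lemma 4 in the Appendix. In round $t$, let $\tau_t$ be the least $\tau\ge0$ for which some $\phi$ satisfies*
$$\|\phi\|^2\le\nu,\qquad\mathcal L_t(\phi)+\tau\|\phi\|^2\le\nu\tau.\tag{3}$$
*Let $\phi_t$ be the solution of least norm for $\tau=\tau_t$, and set*
$$e_t=\big((1-\chi\phi_t)f\big)_t,\qquad\hat\xi_t=(D\phi_tf)_t,\qquad\hat q_t=H\hat\xi_t+(K_\star e)_t .$$
*Then, for every disturbance $w$, the controller (2) satisfies*
$$\mathrm{Regret}(w)\le\big(\gamma_\star^2+C_1\mu(1+\mu)^{C_1}\big)\,\mathrm{logpath}_\mu(w).$$

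*Proof.* Only finitely many coefficients of $\phi$ enter $\mathcal L_t$, and $\phi=0$ satisfies (3) for large $\tau$. So $\tau_t$ and $\phi_t$ exist by compactness. Both vanish before the disturbance begins. Since $\mathcal L_{t-1}\le\mathcal L_t$, the sequence $\tau_t$ is nondecreasing. We also have
$$\min_\phi\big(\mathcal L_t(\phi)+\tau_t\|\phi\|^2\big)=\nu\tau_t,\quad\text{attained at }\phi_t.\tag{4}$$
Indeed, a filter with a smaller value would have $\|\phi\|^2<\nu$. It would then satisfy (3) with $\tau=\mathcal L_t(\phi)/(\nu-\|\phi\|^2)<\tau_t$, a contradiction.

**Step 1: residuals and updates share one budget.** Put $\Delta_t=\phi_t-\phi_{t-1}$ and
$$m_t=\|\chi\Delta_tf\|_{\le t-1}^2+\tau_{t-1}\|\Delta_t\|^2 .$$
Expanding the quadratic in (4) at time $t-1$ around its minimizer gives
$$\mathcal L_{t-1}(\phi_t)+\tau_{t-1}\|\phi_t\|^2=\nu\tau_{t-1}+m_t .$$
Add $|e_t|^2$ to both sides. The left side becomes $\mathcal L_t(\phi_t)+\tau_{t-1}\|\phi_t\|^2$, which is at most $\nu\tau_t$. Hence $|e_t|^2+m_t\le\nu(\tau_t-\tau_{t-1})$, and
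$$\|e\|^2+\sum_tm_t\le\nu\sup_t\tau_t.\tag{5}$$

**Step 2: an update barely changes the forecast.** Let $\eta_t=(D\Delta_tf)_{t-1}$. For $\psi\in H^2$ and any signal $g$, Cauchy–Schwarz gives
$$|(D\psi g)_t|\le\|D\|_\infty\|\psi\|\,\|g\|_{\le t}.\tag{6}$$
Write $\phi=\phi_{t-1}$. Since scalar filters commute,
$$\Delta_tf=\Delta_t\,(1-\chi\phi)f+\phi\,(\chi\Delta_tf).$$
By (4), $\|(1-\chi\phi)f\|_{\le t-1}^2=\tau_{t-1}(\nu-\|\phi\|^2)$. Applying (6) to both terms, and then Cauchy–Schwarz, we obtain
$$|\eta_t|\le\|D\|_\infty\Big(\sqrt{\nu-\|\phi\|^2}\,\sqrt{\tau_{t-1}}\,\|\Delta_t\|+\|\phi\|\,\|\chi\Delta_tf\|_{\le t-1}\Big)\le\|D\|_\infty\sqrt{\nu m_t}.\tag{7}$$
This estimate does not depend on the length of the filter or on the elapsed time.

**Step 3: the prediction error.** Let $\xi_t=\sum_{j\ge1}F^{j-1}Gf_{t+j}$, so that $Tf=H\xi$ and $\xi_{t-1}-F\xi_t=Gf_t$. Apply the identity $(\lambda I-F)D=\chi G$ to the signal $\phi_tf$ and evaluate at time $t$. This gives
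$$(\hat\xi_{t-1}+\eta_t)-F\hat\xi_t=G(f_t-e_t).$$
Therefore $\tilde\xi=\xi-\hat\xi$ satisfies $\tilde\xi_{t-1}=F\tilde\xi_t+Ge_t+\eta_t$. It is bounded by (6), and $F$ is stable, so $\tilde\xi=(\lambda I-F)^{-1}(Ge+\eta)$. Thus
$$Tf-\hat q=(T-K_\star)e+H(\lambda I-F)^{-1}\eta .$$
Put $\kappa=\|H(\lambda I-F)^{-1}\|_\infty\|D\|_\infty$. By (7), Cauchy–Schwarz and (5),
$$\|Tf-\hat q\|^2\le\Big(\gamma_\star\|e\|+\kappa\sqrt{\nu\textstyle\sum_tm_t}\Big)^2\le(\gamma_\star^2+\kappa^2\nu)\,\nu\sup_t\tau_t.\tag{8}$$

**Step 4: comparison with Szegő's filter.** Assume $f\neq0$ and put $\tau=M_\mu(f)/\mu$. Lemma 4 gives a filter that satisfies (3) with this $\tau$ at every time. So $\sup_t\tau_t\le\tau$, and (8) is at most
$$(\gamma_\star^2+\kappa^2\nu)\,\frac{\nu}{\mu}\,M_\mu(f).$$
Lemma 4 also gives $\nu/\mu\le1+C_2\mu(1+\mu)^{C_2}$. The theorem now follows from Lemma 2. ∎

**Corollary 1.** *For each $0<\epsilon\le1$ there is one controller whose regret on every $w$ is at most each of the following:*

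1. $(1+\epsilon)\gamma_\star^2\,\mathrm{pathlength}(w)$;
2. $(C_3/(s\epsilon))^{1/s}\big(\int|\nabla w|^{2s}\big)^{1/s}$, *for every $0<s\le1$;*
3. $(C_3k/\epsilon)^{2k}\,\mathrm{pathlength}(aw)$, *for every internal model $a$ of every order $k\ge1$.*

*Proof.* Take $\mu=\epsilon\min\{1,\gamma_\star^2/(C_12^{C_1})\}$ in Theorem 2, and apply Lemma 1 with $\ell\ge\mu/2$. ∎

We next show that both the constant and the complexity measure in Theorem 2 are essentially optimal. We write $w'\preceq w$ if $|w'|\le|w|$ almost everywhere on the circle.

**Theorem 3.**

*(a) Let $\mu\le1/2$. Every solution of Problem 1 has $\Lambda\ge(1+\mu/8)\gamma_\star^2$.*

*(b) For every $\Gamma>0$ there is a $\mu>0$, depending only on $\Gamma$ and the system, with the following property. If a controller has regret at most $\Gamma\cdot\mathrm{energy}$ on all disturbances, then for every $w$,*
$$\sup_{w'\preceq w}\mathrm{Regret}(w')\ge\frac{\Gamma}{4\mu}\,\mathrm{logpath}_\mu(w).$$

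*Proof.* (a) Let $g$ be supported on $\{1,\dots,N\}$, with $\|g\|=1$ and $\sum_tg_t=0$. As $N$ varies, such $g$ are dense among unit-norm signals supported on $t>0$.

The signals $f^\pm=(1\pm\lambda^N)g$ are the increments of finitely supported disturbances $w^\pm$. They agree up to time $N$. So the controller produces the same $\hat q_t$ on both for $t\le N$, and $\hat q_t=0$ for $t\le0$. By the parallelogram law,
$$\tfrac12\big(\mathrm{Regret}(w^+)+\mathrm{Regret}(w^-)\big)\ge\|Tg-\hat q\|_{\le N}^2+\|\lambda^NTg\|^2_{\le N}\ge2\|\mathcal Hg\|^2.\tag{9}$$
Both disturbances have pathlength $2$. On the other hand, Lemma 1(a) with $\beta=\pm(\mu/2)\lambda^N$ gives
$$M_\mu(f^\pm)\le\frac{2(1-\mu/2+\mu^2/4)}{1-\mu/4}\le\frac2{1+\mu/8}.$$
Taking the supremum over $g$ proves (a).

(b) Let $w'$ be a disturbance and $w'_+$ its part on $t>0$. The controller acts identically on $w'$ and on $w'-w'_+$ up to time $0$. Lemma 2 and the triangle inequality give
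$$\|\mathcal H\nabla w'_+\|\le\sqrt{\mathrm{Regret}(w')}+\sqrt\Gamma\,\|w'\|_{\le0}.\tag{10}$$

Choose a real unit vector $v$ with $Tv\ne0$. For $h\in H^2$, the entries of $\mathcal H\nabla(\lambda hv)$ are $HF^j(I-F)h(F)Gv$, for $j\ge0$. The polynomials $h$ for which all these entries vanish form an ideal containing $\chi$. This ideal does not contain $1$, since otherwise $HF^jGv$ would be constant in $j$ and hence zero. Its members therefore share a root $\zeta_0$ of $\chi$, and $|\zeta_0|<1$. The quotient by the ideal is finite-dimensional, so
$$|h(\zeta_0)|\le C_4\|\mathcal H\nabla(\lambda hv)\|\tag{11}$$
for all polynomials $h$. By continuity, (11) holds for all $h\in H^2$.

Choose $\mu$ so large that
$$(1+\mu)^{\frac{1-|\zeta_0|}{2(1+|\zeta_0|)}}\ge1+2C_4\sqrt\Gamma .$$
Given $w\neq 0$, put $\tau=M_\mu(w)/\mu$, and let $c$ be the function of Lemma 3 for the signal $w$. On the circle, define
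$$\psi=\sqrt\tau\,\lambda\,(1/c-\bar c).$$
Then $|\psi|=|w|^2/\sqrt{\tau+|w|^2}\le|w|$. The part of $\psi$ on $t\le0$ comes only from $\bar c$, so $\|\psi\|_{\le0}\le\sqrt\tau$. The part on $t>0$ is $\psi_+=\sqrt\tau\,\lambda(1/c-c(0))$. By (11) and Lemma 3,
$$\|\mathcal H\nabla(\psi_+v)\|\ge\sqrt\tau\,\big(|1/c(\zeta_0)|-1\big)/C_4\ge2\sqrt{\Gamma\tau}.$$

It remains to approximate the two-sided sequence $\psi v$ by signals. Some coordinate of $w$ is a shift of a nonzero $H^2$ function, so $\log|w|$ is integrable. Hence there is a real outer function $o$ with $|o|=|w|$ [18]. Write $\psi=ou$ with $|u|\le1$, and let $u_j$ be the Fejér means of $u$. These are trigonometric polynomials with real coefficients, bounded by $1$, that converge to $u$ almost everywhere.

Thus $w^j=ou_jv$ is a signal, $w^j\preceq w$, and $w^j\to\psi v$ in norm. By (10), $\liminf_j\mathrm{Regret}(w^j)\ge\Gamma\tau$. Finally, $|\nabla w|\le2|w|$ implies $\mathrm{logpath}_\mu(w)\le4M_\mu(w)=4\mu\tau$. ∎

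Call $\mathcal B$ a *spectral bound of level $\Gamma$* if it has three properties:

- some controller has regret at most $\mathcal B(w)$ for all $w$;
- $\mathcal B(w')\le\mathcal B(w)$ whenever $w'\preceq w$;
- $\mathcal B\le\Gamma\cdot\mathrm{energy}$.

The energy bound, the pathlength bound, and every achievable bound with a bounded scalar frequency weight are examples.

**Corollary 2.** *For every $\Gamma$ there are a controller and a constant $C_\Gamma$ such that $\mathrm{Regret}(w)\le C_\Gamma\,\mathcal B(w)$ for all $w$ and all spectral bounds $\mathcal B$ of level $\Gamma$. If $w$ is scalar, then on each $w$ this controller's regret is at most $C_\Gamma$ times that of every linear time-invariant controller whose regret is bounded by $\Gamma\cdot\mathrm{energy}$.*

*Proof.* Theorem 3(b) and monotonicity give $\mathcal B\ge(\Gamma/4\mu)\,\mathrm{logpath}_\mu$. Apply Theorem 2 with this $\mu$. For scalar $w$, the regret of a linear time-invariant controller has the form $\int|E|^2|w|^2$, so it is itself a spectral bound. ∎

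## 4 Filtering with joint pathlength regret

We use the notation of Section 2.3. Let $S=J(I-W^*W)J^*$ be the error spectrum of the smoother. By rational spectral factorization [21], there is a stable filter $\Omega=\sum_j\Omega_j\lambda^j$, invertible for $|\lambda|<1$, with
$$\Omega^*\Omega=|a|^2I+\gamma^{-2}S$$
on the circle. Define
$$H_\gamma=\sum_{j\ge0}\Omega_jHF^j,\qquad Z_\gamma=F^*Z_\gamma F+H_\gamma^*H_\gamma,\qquad\Pi=F\Pi F^*+GG^*.$$

**Theorem 4.** *Problem 2 has a solution, linear or nonlinear, if and only if*
$$\big\|Z_\gamma^{1/2}\,a(F)^{-2}\,\Pi^{1/2}\big\|\le\gamma.\tag{12}$$
*This holds for all sufficiently large $\gamma$. When it holds, let $\tilde K$ be the filter of Theorem 1 for $\tilde T=H_\gamma a(F)^{-2}(\lambda I-F)^{-1}G$. Then*
$$K_f=T-a^2\Omega^{-1}(\tilde T-\tilde K)$$
*is a stable filter, and $\hat q=K_fz$ solves Problem 2.*

*Proof.* Put $e=\hat q-Tz=\hat s-\hat s^0$ and $d^\perp=(I-W^*W)d$. The error of the smoother is $-Jd^\perp$. Since $a$ is scalar, it commutes with the projection $W^*W$. Hence
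$$\mathrm{Regret}(d)=\|e\|^2-2\langle e,Jd^\perp\rangle,\qquad\|ad\|^2=\|az\|^2+\|ad^\perp\|^2 .$$
The sequence $e$ depends only on $z$. We may assume it has finite energy, as otherwise the regret is infinite.

We first maximize over $d^\perp$ with $z$ fixed. Choose $K_0$ with $A-BK_0$ stable, and put $\omega=w+K_0\tilde x$. The equations
$$\tilde x_{t+1}=(A-BK_0)\tilde x_t+B\omega_t-K_e\Sigma_e^{1/2}z_t,\qquad w_t=\omega_t-K_0\tilde x_t,\qquad v_t=\Sigma_e^{1/2}z_t-C\tilde x_t$$
show that the stable filter $d\mapsto(z,\omega)$ has a stable inverse. So every signal $z$ occurs, and for fixed $z$ the possible $d^\perp$ are dense in the kernel of $W$. Therefore
$$\sup_{d^\perp}\big(-2\langle e,Jd^\perp\rangle-\gamma^2\|ad^\perp\|^2\big)=\gamma^{-2}\int\frac{e^*Se}{|a|^2}.$$
The upper bound follows by completing the square at each frequency. For the lower bound, take $d^\perp=-\gamma^{-2}(I-W^*W)J^*e/(|a|^2+\epsilon)$ and let $\epsilon\downarrow0$. Thus a filter solves Problem 2 if and only if
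$$\|\Omega e/a\|\le\gamma\|az\|\quad\text{for all signals }z.\tag{13}$$
The left side of (12) is the norm of the Hankel operator $\tilde{\mathcal H}$ of $\tilde T$.

*Sufficiency.* Expand $\Omega/a^2=\sum_j\Theta_j\lambda^j$ in the open disc. Then $\sum_j\Theta_jHF^j=H_\gamma a(F)^{-2}$, so
$$\Omega T/a^2-\tilde T=\sum_j\Theta_jH(\lambda^jI-F^j)(\lambda I-F)^{-1}G$$
is analytic in the open disc. Hence so is $K_f=a^2\Omega^{-1}(\Omega T/a^2-\tilde T+\tilde K)$. On the circle $\|a\Omega^{-1}\|\le1$, so $K_f$ is bounded there. Being rational, it is stable. For $\hat q=K_fz$ we have $\Omega e/a=-(\tilde T-\tilde K)az$, which gives (13).

*Necessity.* Suppose (13) holds. Taking $z=0$ shows that the filter outputs zero on the zero input. Now let $z$ be supported on $t>0$, and put $\xi=\sum_{j\ge1}F^{j-1}Gz_j$. For $t\le0$, causality gives $e_t=-HF^{-t}\xi$, and so $(\Omega e)_t=-H_\gamma F^{-t}\xi$.

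By (13), the sequence $h=\Omega e/a$ has finite energy, and it satisfies $ah=\Omega e$. Since all $|\zeta_i|\le1$, no nonzero solution of $ah=0$ is square summable on $t\le0$. Therefore
$$h_t=-H_\gamma a(F)^{-1}F^{-t}\xi\qquad(t\le0).$$
Also $\sum_{j\ge1}F^{j-1}G(az)_j=a(F)\xi$. Consequently
$$\|\tilde{\mathcal H}(az)\|=\|h\|_{\le0}\le\gamma\|az\|.$$
The polynomial $a$ is outer, so the signals $az$ are dense among those supported on $t>0$. This proves (12).

Finally, the sequence $(H_\gamma F^{-t}\xi)_{t\le0}$ is obtained by applying $\Omega$ to $(HF^{-t}\xi)_{t\le0}$. So $Z_\gamma\preceq\|\Omega\|_\infty^2Z$, where $Z$ is the Gramian of Theorem 1. Since $\|\Omega\|_\infty$ stays bounded as $\gamma\to\infty$, (12) holds for large $\gamma$. ∎

Theorem 2 also has a filtering counterpart. It bounds the distance to the smoother, rather than the regret.

**Corollary 3.** *For every $\mu>0$ there are a filter and a constant $C_\mu$ with $\|\hat s-\hat s^0\|^2\le C_\mu\,\mathrm{logpath}_\mu(d)$ for all $d$.*

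*Proof.* We have
$$Tz=H(I-F)^{-1}Gz+H(\lambda I-F)^{-1}(I-F)^{-1}G\,\nabla z .$$
The first term is causal. The proof of Theorem 2 uses only the stability of $F$, so it predicts the second term with squared error at most $C_\mu M_\mu(\nabla z)$. Since $|\nabla z|\le|\nabla d|$ on the circle, this is at most $C_\mu\,\mathrm{logpath}_\mu(d)$. ∎

## 5 Examples

**Sums of sinusoids.** Let $w_t=\sum_jv_j\cos(\theta_jt+\varphi_j)$ for $1\le t\le N$, and let $w_t=0$ otherwise. Summing geometric series gives
$$|\nabla w|\le2\sum_j|v_j|\big(|1-e^{i\theta_j}\lambda|^{-1}+|1-e^{-i\theta_j}\lambda|^{-1}\big).$$
The function $|1-\lambda|^{-1/2}$ is integrable, and the square root is subadditive. So Corollary 1 with $s=1/4$ gives
$$\mathrm{Regret}(w)\le C_\epsilon\Big(\sum_j|v_j|^{1/2}\Big)^4 .$$
The constant does not depend on $N$, on the frequencies, or on the number of sinusoids, which may be infinite. The pathlength of a fixed nonconstant sum of this kind grows linearly in $N$.

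**Linear controllers.** Let $\hat q=K_1w$ for a stable filter $K_1$; this includes the pathlength-optimal controller. The rational function $E=T\nabla-K_1$ is not identically zero, by (9). Choose a real vector $v$ with $Ev\not\equiv0$, and take $w_t=v\cos\theta t$ for $1\le t\le N$, with $0<\theta<\pi$. By Fejér's theorem,
$$\mathrm{Regret}(w)/N\to\tfrac12|E(e^{i\theta})v|^2,$$
which is positive for all but finitely many $\theta$. The log-pathlength of $w$ stays bounded. So no such controller solves Problem 1 at any finite level.

## Appendix

**Proof of Lemma 1.** Assume $f\neq0$. By (1), $M_\mu(f)\le\mu\tau$ whenever
$$\mathcal I(\tau):=\int\log(1+|f|^2/\tau)\le\ell .$$

(a) Jensen's formula gives $\int\log|1-\beta|^2\ge0$. By concavity of the logarithm,
$$\mathcal I(\tau)\le\log\int|1-\beta|^2\Big(1+\frac{|f|^2}\tau\Big)=\log\Big(1+\|\beta\|^2+\frac{\|(1-\beta)f\|^2}\tau\Big).$$
Take $\tau=\|(1-\beta)f\|^2/(\mu-\|\beta\|^2)$.

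(b) Since $\log(1+x)\le x^s/s$, we have $\mathcal I(\tau)\le s^{-1}\tau^{-s}\int|f|^{2s}$. Choose $\tau$ to make this equal to $\ell$.

(c) For $\sigma>0$,
$$1+\frac{|f|^2}\tau\le\Big(1+\frac{|af|^2}{\tau\sigma^{2k}}\Big)\prod_{i=1}^k\Big(1+\frac{\sigma^2}{|1-\zeta_i\lambda|^2}\Big).$$
Because $\operatorname{Re}(1-\zeta_i\lambda)\ge0$, the $i$th factor is at most $|1+\sigma-\zeta_i\lambda|^2/|1-\zeta_i\lambda|^2$. The logarithm of this ratio has average $2\log(1+\sigma)$. Hence
$$\mathcal I(\tau)\le\frac{\|af\|^2}{\tau\sigma^{2k}}+2k\sigma .$$
Take $\sigma=\ell/(4k)$ and $\tau=2\|af\|^2/(\ell\sigma^{2k})$. ∎

**Proof of Lemma 2.** Put $g_t=\sum_{j\ge0}F^jPB_ww_{t+j}$ and $V_t(x)=x^*Px+2x^*Fg_t$. Using the Riccati equation and completing the square gives
$$x_t^*Qx_t+u_t^*Ru_t+V_{t+1}(x_{t+1})-V_t(x_t)=\big|\Sigma^{1/2}(u_t+Kx_t)+\Sigma^{-1/2}B_u^*g_t\big|^2+c_t,$$
where $c_t$ is summable and depends only on $w$. Along a finite-energy trajectory the $V_t$ terms telescope to zero. The stabilizing law $u_t=-Kx_t-\Sigma^{-1}B_u^*g_t$ makes every square vanish. So the regret is the sum of the squares.

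Let $f=\nabla w$ and $\xi_t=\sum_{j\ge1}F^{j-1}Gf_{t+j}$. Substituting $w_{t+j}=w_t+f_{t+1}+\dots+f_{t+j}$ gives
$$g_t=Gw_t+F\xi_t=Gw_{t-1}+\xi_{t-1}.$$
Inserting (2), or its strictly causal version, turns the sum of squares into $\|H\xi-\hat q\|^2$.

Finally, the trajectory has finite energy if the cost is finite, by detectability. It also has finite energy if $\hat q$ does, by stability of $F$. In the remaining case both sides of the identity are infinite. ∎

**Lemma 3.** *Let $f\ne0$ be a signal and $\tau=M_\mu(f)/\mu$. There is an analytic function $c$ on the disc, with real coefficients, such that $|c|\le1$, $1/c\in H^2$, and $|c|^2=\tau/(\tau+|f|^2)$ on the circle. Moreover $c(0)=(1+\mu)^{-1/2}$, and for $|\zeta|<1$,*
$$|1/c(\zeta)-1|\le(1+\mu)^{\frac{1+|\zeta|}{2(1-|\zeta|)}}-1,\qquad|1/c(\zeta)|\ge(1+\mu)^{\frac{1-|\zeta|}{2(1+|\zeta|)}} .$$

*Proof.* Take the outer function [18] defined by
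$$\log\frac1{c(\zeta)}=\frac12\int\frac{\lambda+\zeta}{\lambda-\zeta}\,\log\Big(1+\frac{|f(\lambda)|^2}\tau\Big).$$
Its coefficients are real because $|f(\bar\lambda)|=|f(\lambda)|$. The outer function $1/c$ has square-integrable boundary values, so it lies in $H^2$.

The logarithm in the integrand is nonnegative and, by (1), has average $\log(1+\mu)$. The kernel has modulus at most $(1+|\zeta|)/(1-|\zeta|)$ and real part at least $(1-|\zeta|)/(1+|\zeta|)$. Both estimates follow, using $|e^u-1|\le e^{|u|}-1$ for the first. ∎

**Lemma 4.** *Fix $\rho<1$ larger than the spectral radius of $F$, and put $b=(1+\rho)/(2(1-\rho))$. For a suitable constant $C_0$, define*
$$\delta=C_0\big((1+\mu)^b-1\big),\qquad\nu=\delta^2+(1+\delta)\mu .$$
*Then $\nu/\mu\le1+C_2\mu(1+\mu)^{C_2}$. For every signal $f\neq0$, with $\tau=M_\mu(f)/\mu$, there is a real $\phi\in H^2$ such that*
$$\|(1-\chi\phi)f\|^2+\tau\|\phi\|^2\le\nu\tau .$$

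*Proof.* The bound on $\nu$ follows from $(1+\mu)^b-1\le b\mu(1+\mu)^b$.

Let $c$ be as in Lemma 3. Let $r$ be the real polynomial of degree less than $n$ that agrees with $1/c$ at the roots of $\chi$, counted with multiplicity. Hermite's interpolation formula gives
$$r(\lambda)-1=\frac1{2\pi i}\oint_{|\zeta|=\rho}\frac{\chi(\zeta)-\chi(\lambda)}{\zeta-\lambda}\cdot\frac{1/c(\zeta)-1}{\chi(\zeta)}\,d\zeta .$$
By Lemma 3, $\|r-1\|\le\delta$ for a constant $C_0$ that depends only on $\chi$ and $\rho$.

The bounded analytic function $1-rc$ vanishes at the roots of $\chi$, with multiplicity. So $\phi=(1-rc)/\chi$ lies in $H^2$. Since $|\chi|\ge1$ on the circle, $\|\phi\|\le\|1-rc\|$. Using $|c|^2(|f|^2+\tau)=\tau$, we obtain
$$\|rcf\|^2+\tau\|1-rc\|^2=\tau\big(\|r\|^2-2r(0)c(0)+1\big)=\tau\big(\|r-1\|^2+2r(0)(1-c(0))\big).$$
Now $r(0)\le1+\delta$ and $0\le2(1-c(0))\le\mu$. The right side is therefore at most $\nu\tau$. ∎
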